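# Exact conditions for a residual test of causal effect estimates under nonlinear confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression estimate of a causal effect may be inconsistent because of hidden confounding. In linear models this can be tested: if the disturbance of the treatment is non-Gaussian, independence of two regression residuals implies consistency. However, this guarantee requires linearity also of the part of the system that is never observed. In this paper we determine the disturbance distributions for which the guarantee holds under arbitrary confounding. They are exactly those with $\sum_n n^2\sqrt{\mu_n}=\infty$, where $\mu_n$ is the probability of the interval $[n,n+1)$. Thus it holds for Student's $t$ with five degrees of freedom and fails with six. For the other distributions we determine, under a mild condition, how strong a confounder must be to go undetected. We also show what can be concluded from the observed residuals. For log-concave residuals and no covariates, the effects compatible with a passed test form a point, a half-line or the whole line, and the tails of the residuals decide which.

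## 1 Introduction

When experiments are not available, the effect of a treatment $x$ on an outcome $y$ is commonly estimated by regressing $y$ on $x$ and some covariates. The estimate is inconsistent if confounding remains after this adjustment. Since the confounders may be unmeasured, it is valuable to have a check that uses only the data at hand.

Entner, Hoyer and Spirtes (2012) gave such a check. One regresses $x$ on the covariates, regresses $y$ on $x$ and the covariates, and tests whether the two residuals are independent. By their Theorem 1(a), independence implies consistency provided that a single disturbance, the disturbance $e_x$ of the treatment, is non-Gaussian. No faithfulness assumption is needed, and there are no exceptional parameter values. The proof does, however, require every variable in the system to be a linear combination of independent disturbances. For hidden variables this is hard to defend, because the researcher may not even know what they are.

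We therefore ask: *for which distributions of $e_x$ is the test sound, whatever the rest of the system looks like?* We give a necessary and sufficient condition, and it is much more restrictive than non-Gaussianity. When it fails, we give the threshold on the strength of confounding below which the test is still sound. For a uniform disturbance, for instance, it suffices that $e_x$ accounts for more than a quarter of the residual variance of the treatment, and no smaller fraction suffices. Finally, we give conditions on the residuals themselves that determine the possible signs of an undetected bias.

The closest earlier results are of two kinds. Some restrict the confounders. The diagnostic of Schultheiss et al. (2022) is analyzed mainly under linear confounding, and Shuai et al. (2023) combine a non-Gaussian treatment with Gaussian confounders. Others allow nonlinear confounding but hold generically. Wang and Drton (2023) assume generic error moments, and Tramontano et al. (2024, Assumption 1) postulate that independent linear forms share no error term, and then show this to be generic. Such results do not say whether a given disturbance distribution, or a given observed distribution, admits an exception. To our knowledge, neither of these questions has been answered before. The analytic ideas that we borrow are credited in the appendix.

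## 2 Model and Main Result

### 2.1 A Simple Example

Let $u$ be a hidden variable with the standard Laplace distribution, let $e_x$ be exponential with mean $1/2$, and let $e_y$ be any disturbance with finite variance, all three independent. Consider the model

$$x=\max(u,0)+e_x,\qquad y=u+e_y .$$

The treatment has no effect on the outcome, and $e_x$ is non-Gaussian. The only departure from linearity is that $u$ acts on $x$ only above a threshold.

Let $E_1,E_2$ be independent standard exponential variables. By lack of memory, $\min(E_1,E_2)$ is independent of $E_1-E_2$ (see Ferguson, 1964), and this pair has the distribution of $(e_x,u)$. Substituting it gives

$$x=E_1,\qquad y=x-E_2+e_y .$$

The regression of $y$ on $x$ thus has slope one, and its residual is exactly independent of $x$. The data follow an unconfounded linear non-Gaussian model, so the spurious effect cannot be detected at any sample size.

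The example uses a special property of the exponential distribution. We will see that the failure nevertheless occurs for every disturbance with a finite sixth moment.

### 2.2 Problem Definition

Let $\mathcal W$ be the observed covariates and $\mathcal U$ the hidden variables. We assume that

$$x=g(\mathcal W,\mathcal U)+e_x,\qquad y=\alpha x+h(\mathcal W,\mathcal U,e_y), \tag{1}$$

where $e_x$ is non-constant and independent of $(\mathcal W,\mathcal U,e_y)$. The functions $g,h$ and the joint distribution of their arguments are arbitrary. The observed variables and $e_x$ have mean zero and finite variance. The causal effect of interest is $\alpha$.

For a vector $\boldsymbol z$ of covariates with nonsingular covariance matrix, consider the population least squares regressions

$$x=\boldsymbol b^T\boldsymbol z+r_x,\qquad y=ax+\boldsymbol c^T\boldsymbol z+r_y .$$

The sample coefficient of $x$ converges to $a$, so it is consistent exactly when $\delta:=\alpha-a$ is zero. Substituting (1) gives

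$$r_x=e_x+\xi,\qquad r_y=\delta e_x+\eta, \tag{2}$$

where $\xi=g-\boldsymbol b^T\boldsymbol z$ and $\eta=\delta g+h-\boldsymbol c^T\boldsymbol z$. The pair $(\xi,\eta)$ is independent of $e_x$. The variable $\xi$ is the systematic part of the treatment that the adjustment fails to remove. We use its standard deviation $\operatorname{sd}(\xi)$ to measure how strong the remaining confounding can be.

We say that a bias is *concealed* if $\delta\ne0$ although $r_x$ and $r_y$ are independent. In a linear system, the Darmois–Skitovitch theorem (Darmois, 1953; Skitovitch, 1953) shows that concealment forces $e_x$ to be Gaussian. Our problem is to find what replaces that theorem when only one summand in (2) is independent of the others.

### 2.3 Conditions on the Disturbance

Let $\mu$ be the distribution of $e_x$ and $\varphi$ its characteristic function. Put $\mu_n=\mu([n,n+1))$ and $\Omega=\{t\in\mathbb R:\varphi(t)\ne0\}$. Define

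$$S_\mu=\sum_{n\in\mathbb Z}n^2\sqrt{\mu_n},\qquad 
\sigma_\mu=\inf\{\operatorname{sd}(V):\ \operatorname{supp}\varphi_V\subseteq\Omega\}.$$

Here $V$ ranges over random variables with finite variance, and $\operatorname{supp}\varphi_V$ is the closed support of the characteristic function of $V$. Proposition 1 below shows that $\sigma_\mu$ is always finite.

**Theorem 1.** *In the model of Section 2.2, with $e_x\sim\mu$:*

*(a) If $S_\mu=\infty$ and the residuals are independent, then $a=\alpha$.*

*(b) If $S_\mu<\infty$, then for any numbers $\alpha\ne a$ and $s>\sigma_\mu$ there is a model without covariates that has causal effect $\alpha$, regression coefficient $a$, $\operatorname{sd}(\xi)<s$, and independent non-Gaussian residuals.*

*(c) Suppose that $\varphi$ does not vanish identically on any interval. If $\operatorname{sd}(\xi)<\sigma_\mu$ and the residuals are independent, then $a=\alpha$.*

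All proofs are in the appendix.

Parts (a) and (b) together answer our question: the test is sound against all confounding if and only if $S_\mu=\infty$. The reason for (a) is that a large value of $e_x$ moves both residuals at once. If they are independent, this joint event must be accounted for as a coincidence of two separate events, and one of these must have probability at least of order $\sqrt{\mu_n}$. When $S_\mu=\infty$, finite variances leave no room for that. Part (b) says that this is the only obstruction. In the models it constructs, both equations in (1) are linear. They differ from the linear non-Gaussian model only in the form of the dependence between two hidden variables.

The condition is not a moment condition. An infinite fourth moment implies $S_\mu=\infty$, since $\sum n^4\mu_n\le S_\mu^2$. A finite moment of order greater than five implies $S_\mu<\infty$, by the Cauchy–Schwarz inequality. In between, it matters how the mass is spread. Student's $t$ with five degrees of freedom has $S_\mu=\infty$. A distribution with atoms of mass proportional to $2^{-5k}$ at $\pm2^k$, $k\ge1$, has tail probabilities of the same order, but has $S_\mu<\infty$.

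When $S_\mu<\infty$ and $\varphi$ is as in (c), parts (b) and (c) show that $\sigma_\mu$ is the exact threshold for concealment. It is determined within a factor of two by the first zero of $\varphi$.

**Proposition 1.** *If $\varphi$ has no real zero, then $\sigma_\mu=0$. If its smallest positive zero is $t_0$, then*

$$\frac{\pi}{2t_0}\le\sigma_\mu\le\frac{\pi}{t_0}.$$

*For a uniform distribution the upper bound is attained.*

Three points limit the interpretation of Theorem 1. First, weak confounding can produce a large bias only if the outcome residual is large, because (2) and $\operatorname{cov}(r_x,r_y)=0$ give $|\delta|\operatorname{var}(e_x)\le\operatorname{sd}(\xi)\operatorname{sd}(r_y)$. Second, part (a) gives no uniform guarantee in finite samples: conditioning $\mu$ on a long interval changes it arbitrarily little in total variation and makes $S_\mu$ finite. Third, the theorem concerns a passed test. In model (1), the residuals can be dependent even though $a=\alpha$.

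## 3 Conditions on the Residuals

The distribution of $e_x$ is not observed. We now assume only that it is non-Gaussian, as Entner et al. do, and ask what the distributions of the residuals reveal.

Call the right tail of a variable $V$ *light* if $E[e^{sV}]<\infty$ for all $s>0$. Say that $V$ has an *exponential component on the right* if it is distributed as the sum of an exponential variable and an independent remainder. The same notions on the left are obtained by replacing $V$ with $-V$.

**Theorem 2.**

*(a) In the model of Section 2.2, suppose that $e_x$ is non-Gaussian, the residuals are independent, and $\delta\neq0$. Then there is a side, left or right, on which neither $r_x$ nor $r_y/\delta$ has a light tail.*

*(b) Let $y=ax+r$, where $x$ and $r$ are independent with mean zero and finite variance, and let $\alpha\ne a$. Suppose that $x$ and $r/(\alpha-a)$ have exponential components on a common side. Then the distribution of $(x,y)$ is generated by a model (1) with causal effect $\alpha$ and non-Gaussian $e_x$.*

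By part (a), the test is sound under arbitrary confounding as soon as one residual has two light tails. If $r_x$ is bounded, then so is $e_x$, which is therefore automatically non-Gaussian. In that case the only assumption needed on its distribution is that it is not constant.

The two parts are converses whenever every tail that is not light comes with an exponential component. This holds for log-concave densities, and for positive densities with a Lipschitz logarithm, such as Student's $t$.

**Corollary 1.** *Suppose that there are no covariates, that $x$ and $r_y$ are independent, and that each has a density of one of these two types. Consider all models (1) with non-Gaussian $e_x$ that generate the observed distribution. The effect $\alpha=a$ occurs among them. A given $\alpha>a$ occurs if and only if $x$ and $r_y$ have non-light tails on the same side. A given $\alpha<a$ occurs if and only if they have non-light tails on opposite sides.*

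## 4 Some Common Distributions

For Student's $t$ with $\nu$ degrees of freedom, $n^2\sqrt{\mu_n}$ is of order $|n|^{(3-\nu)/2}$, so $S_\mu<\infty$ exactly when $\nu>5$. The $t$, Laplace, logistic and gamma characteristic functions have no real zeros. For a uniform distribution, Proposition 1 gives $\sigma_\mu^2=3\operatorname{var}(e_x)$. Theorem 1 thus yields the following, with all distributions centered.

| Distribution of $e_x$ | Can a bias be concealed? |
|---|---|
| $t$ with $2<\nu\le5$ | Never |
| $t$ with $\nu>5$, Laplace, logistic, gamma | Yes, with arbitrarily small $\operatorname{sd}(\xi)$ |
| Uniform | Only if $\operatorname{var}(e_x)\le\frac14\operatorname{var}(r_x)$, and $\frac14$ is sharp |

Corollary 1 gives the conclusions that can be drawn from a passed test.

| Distribution of $x$ | Distribution of $r_y$ | Compatible effects |
|---|---|---|
| Uniform | Laplace | $\{a\}$ |
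| Laplace | Gaussian | $\{a\}$ |
| Exponential | Exponential | $[a,\infty)$ |
| Exponential | Reflected exponential | $(-\infty,a]$ |
| Laplace, logistic or $t$ | Laplace, logistic or $t$ | $\mathbb R$ |

The last row includes $t$ residuals with $2<\nu\le5$. This does not contradict Theorem 1(a), because a heavy tail in $x$ need not come from $e_x$.

## 5 Conclusions

In a linear system, any non-Gaussian treatment disturbance makes the residual test sound. Once the hidden part of the system is unrestricted, the kind of non-Gaussianity matters. We have characterized the disturbances for which the test remains sound, and shown that otherwise soundness can be restored by light residual tails or, when the characteristic function has a zero, by a bound on the strength of confounding. With Laplace, logistic or $t$ residuals, non-Gaussianity and a passed test do not by themselves restrict the causal effect at all.

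## Appendix: Proofs

We write $e=e_x$ and $\hat f(t)=\int e^{itv}f(v)\,dv$, with the same convention in two dimensions.

*Proof of Theorem 1(a).* Suppose that $\delta\ne0$. Then $X=e+\xi$ and $Y=e+\eta/\delta$ are independent and have finite variances. Choose integers $i,j$ such that

$$\gamma=P\big(\xi\in[i,i+1),\ \eta/\delta\in[j,j+1)\big)>0 .$$

Let $P_n=P(X\in[n+i,n+i+2))$ and $Q_n=P(Y\in[n+j,n+j+2))$. Since $e$ is independent of $(\xi,\eta)$, and $X$ of $Y$, we have $\gamma\mu_n\le P_nQ_n$. Hence

$$2\sqrt\gamma\,S_\mu\le\sum_n n^2(P_n+Q_n)<\infty,$$

a contradiction. □

For part (b) we divide a product of characteristic functions by $\varphi$ and show that the quotient is the transform of a positive density. The division uses a Neumann series, as in Wiener's lemma. Positivity is obtained from a geometric series of convolution powers, a device used to make signed measures positive by Ruzsa and Székely (1988) and by Pomatto et al. (2020). The additional difficulty here is that the smoothing measure must be a *product* measure, and this is where the square roots enter.

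*Proof of Theorem 1(b).* Let $\rho(v)=(1+|v|)^{-4}$. We use the elementary bounds

$$\rho(v-w)\le(1+|w|)^4\rho(v),\qquad \rho*\rho\le C\rho. \tag{3}$$

Write $f\asymp\rho$ if $f/\rho$ is bounded above and below by positive constants. Let $\lambda$ be the probability density proportional to $\operatorname{sinc}^4(v/4)+\operatorname{sinc}^4((v-2\pi)/4)$, where $\operatorname{sinc}v=\sin(v)/v$. Then $\hat\lambda$ is supported in $[-1,1]$, and $\lambda\asymp\rho$ because $\sin^4+\cos^4\ge1/2$.

**Step 1: a starting density.** We construct a density $p_0\asymp\rho$ with second moment less than $s^2$, such that $\operatorname{supp}\hat p_0$ is a compact subset of $\Omega$.

Take a centered $V$ with $E[V^2]<s^2$ and $\operatorname{supp}\varphi_V\subseteq\Omega$, and modify its distribution three times.

1. Add a small multiple of an independent variable with density $\lambda$. This gives a bounded density whose transform has compact support in $\Omega$.
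2. Multiply the density by $\lambda(cv)$ and renormalize, with $c>0$ small. The result is at most a constant times $\rho$. The support of its transform grows by at most $c$, so it stays in $\Omega$.
3. Mix in the density $c\lambda(cv)$ with a small weight. We may assume $[-c,c]\subset\Omega$, so the support condition is preserved, and the density is now also at least a constant times $\rho$.

Each modification changes the second moment by arbitrarily little, the second by dominated convergence.

**Step 2: a correction kernel.** Since $\sum n^4\mu_n\le S_\mu^2<\infty$, the function $\varphi$ has four continuous derivatives. Choose a smooth, real, even function $\chi$ with compact support in $\Omega$ and with $\chi=1$ on $\operatorname{supp}\hat p_0$. Define $J$ by $\hat J=\chi/\varphi$, taken to be zero outside $\Omega$. Then $J$ is real, and four integrations by parts give $|J|\le C\rho$. Let $K$ be a real Schwartz function with $\hat K=1$ on $[-1,1]$. For $0<\varepsilon\le1$ put

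$$D(v,w)=\int J(v-\zeta)\,\big[K(w)-K(w-\varepsilon\zeta)\big]\,\mu(d\zeta).$$

Its transform is $\hat D(t,\tau)=\hat J(t)\hat K(\tau)[\varphi(t)-\varphi(t+\varepsilon\tau)]$. Thus $\hat D(t,0)=0$, and

$$1-\hat D(t,\tau)=\frac{\varphi(t+\varepsilon\tau)}{\varphi(t)}\quad\text{on }\operatorname{supp}\hat p_0\times[-1,1]. \tag{4}$$

**Step 3: bounding $D$ by a product.** For an integer $R\ge1$ let

$$\theta=\frac1R+\sum_{|n|\ge R}n^2\sqrt{\mu_n},\qquad 
\beta=\theta\,\Delta_0+\sum_{|n|\ge R}\sqrt{\mu_n}\,\Delta_n,$$

where $\Delta_n$ is the unit mass at $n$. The measure $\beta$ has mass at most $2\theta$ and second moment at most $\theta$. Since $S_\mu<\infty$, we have $\theta\to0$ as $R\to\infty$. Let $\beta_\varepsilon$ be the image of $\beta$ under multiplication by $\varepsilon$.

Split the integral defining $D$ over the intervals $[n,n+1)$. By (3), those with $|n|\ge R$ contribute at most

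$$C_1\sum_{|n|\ge R}\mu_n\,\rho(v-n)\big[\rho(w)+\rho(w-\varepsilon n)\big]$$

in absolute value, where $C_1$ depends only on $J$ and $K$. On the other intervals $|\zeta|\le R$. By (3) and the mean value theorem applied to $K$, they contribute at most $C_R\,\varepsilon\,\rho(v)\rho(w)$, with $C_R$ independent of $\varepsilon$. For each $R$, fix $\varepsilon$ so small that $C_R\,\varepsilon\le C_1\theta^2$. Then

$$|D(v,w)|\le C_1\,(\rho*\beta)(v)\,(\rho*\beta_\varepsilon)(w). \tag{5}$$

To check this, expand the product on the right. It contains $\theta^2\rho(v)\rho(w)$ and, for each $|n|\ge R$, the terms $\mu_n\rho(v-n)\rho(w-\varepsilon n)$ and $\theta\sqrt{\mu_n}\,\rho(v-n)\rho(w)$. Finally, $\theta\sqrt{\mu_n}\ge\mu_n$.

**Step 4: a product density that absorbs $D$.** By (3) there is a constant $C_2$ with $\rho*p_0\le C_2p_0$ and $\rho*\lambda\le C_2\lambda$. Put $L=C_2\sqrt{3C_1}$, which does not depend on $R$ or $\varepsilon$. Take $R$ so large that $m=L\beta(\mathbb R)\le1/2$, and define the probability measure

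$$G=(1-m)\sum_{k\ge0}(L\beta)^{*k}.$$

It satisfies $\beta*G\le G/L$. Let $G_\varepsilon$ be its image under multiplication by $\varepsilon$, and set $p=p_0*G$ and $q=\lambda*G_\varepsilon$. Then

$$\rho*\beta*p\le(C_2/L)\,p,\qquad \rho*\beta_\varepsilon*q\le(C_2/L)\,q .$$

With $(p\otimes q)(v,w)=p(v)q(w)$, inequality (5) now gives

$$|D|*(p\otimes q)\le\tfrac13\,p\otimes q. \tag{6}$$

The measure $G$ is the distribution of a sum of $N$ independent draws from $\beta/\beta(\mathbb R)$, where $P(N=k)=(1-m)m^k$. We have $E[N^2]=m(1+m)/(1-m)^2\le6m$, so the second moment of $G$ is at most $6m\theta/\beta(\mathbb R)=6L\theta$. We fix $R$ large enough that $p$ has second moment less than $s^2$. The second moment of $q$ is finite.

**Step 5: the hidden variables.** Define

$$f=\sum_{k\ge0}D^{*k}*(p\otimes q).$$

By (6), the $k$th term is at most $3^{-k}\,p\otimes q$ in absolute value. The series therefore converges in $L^1$, and

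$$\tfrac12\,p\otimes q\le f\le\tfrac32\,p\otimes q .$$

Its transform is $\hat f(t,\tau)=\hat p(t)\hat q(\tau)\sum_k\hat D(t,\tau)^k$. In particular $\hat f(t,0)=\hat p(t)$. Hence $f$ is a probability density with finite second moments and first marginal $p$. Moreover,

$$\varphi(t+\varepsilon\tau)\,\hat f(t,\tau)=\varphi(t)\hat p(t)\cdot\hat q(\tau)\quad\text{for all }t,\tau. \tag{7}$$

Indeed, on $\operatorname{supp}\hat p_0\times[-1,1]$ this follows from (4), and elsewhere both sides vanish.

Draw $(u_1,u_2)$ from $f$, independently of $e$. The left side of (7) is the joint characteristic function of $e+u_1$ and $\varepsilon e+u_2$, so these two variables are independent. They remain so after we center $u_1$ and $u_2$. With $\delta=\alpha-a$, and any independent centered $e_y$ of finite variance, set

$$x=u_1+e,\qquad y=\alpha x+\delta\,(u_2/\varepsilon-u_1)+e_y .$$

Then $y-ax=(\delta/\varepsilon)(\varepsilon e+u_2)+e_y$ is independent of $x$. So the regression coefficient is $a$, and the residuals are independent. Both have compactly supported characteristic functions, hence are non-Gaussian. Finally, $\xi=u_1$ has standard deviation less than $s$. □

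*Proof of Theorem 1(c).* Suppose that $\delta\ne0$. By (2) and independence,

$$\varphi(t)\varphi_\xi(t)\,\varphi_{r_y}(\tau)=\varphi(t+\delta\tau)\,E[e^{it\xi+i\tau\eta}].$$

Let $\varphi(t_1)=0$ and put $t=t_1-\delta\tau$. The right side vanishes, and $\varphi_{r_y}(\tau)\ne0$ for small $\tau$. Thus $\varphi\varphi_\xi$ vanishes in a neighborhood of $t_1$. By assumption $\Omega$ is dense, so by continuity $\varphi_\xi$ vanishes in that neighborhood. Hence $\operatorname{supp}\varphi_\xi\subseteq\Omega$, and $\operatorname{sd}(\xi)\ge\sigma_\mu$, a contradiction. □

*Proof of Proposition 1.* If $\Omega=\mathbb R$, take $V=0$. Otherwise, the upper bound comes from the kernel of Bohman (1960). For $0<T<t_0$, let $k(t)=\cos(\pi t/T)$ on $[-T/2,T/2]$ and zero elsewhere. The symmetric density proportional to $|\hat k|^2$ has its characteristic function supported in $[-T,T]$. By Plancherel's theorem its variance is $\int (k')^2/\int k^2=\pi^2/T^2$. Let $T\to t_0$.

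The lower bound is the inequality of Mandelstam and Tamm (1945). The function $\cos v+v^2/\pi$ has minimum $\pi/4$, at $v=\pm\pi/2$. If $V$ is centered and $\varphi_V(t_0)=0$, substituting $v=t_0V$ and taking expectations gives $t_0^2\operatorname{var}(V)\ge\pi^2/4$.

The uniform case is a calculation of the kind used in the theory of dither (Wannamaker et al., 2000). By scaling, let $\mu$ be uniform on $[-\frac12,\frac12]$, so that the zeros of $\varphi$ are $2\pi j$ for integers $j\ne0$. Let $V$ be centered with variance $\sigma^2$, and let $\varphi_V$ vanish near these points. Then $V$ is uniform modulo one. Since $\varphi_V''$ also vanishes there,

$$E[(V^2-\sigma^2)e^{2\pi ijV}]=0\quad\text{for every integer }j.$$

By uniqueness of Fourier coefficients, $E[(V^2-\sigma^2)\mathbf 1_A]=0$ for every event $A$ determined by $V$ modulo one. If $\sigma<1/2$, the event $A=\{\operatorname{dist}(V,\mathbb Z)>\sigma\}$ has positive probability and $V^2>\sigma^2$ on it, a contradiction. Thus $\sigma_\mu\ge1/2=\pi/t_0$. □

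*Proof of Theorem 2(a).* The argument ends like the classical proof of Cramér's theorem (see Linnik and Ostrovskii, 1977). Write $X=r_x=e+\xi$ and $Y=r_y/\delta=e+\eta'$, and let $M(z)=E[\exp(ze)]$. Suppose that on each side at least one of $X,Y$ has a light tail. We show that $e$ is Gaussian.

Consider the right side. The roles of $X$ and $Y$ are symmetric, so suppose that the light tail is that of $X$. Then $F(z)=E[\exp(zX)]$ is continuous on $\operatorname{Re}z\ge0$ and analytic in the interior. For $s\ge0$ we have $F(s)=M(s)E[\exp(s\xi)]$, so both factors are finite. Independence gives, for $\operatorname{Re}z\ge0$ and real $\tau$,

$$F(z)\,\varphi_Y(\tau)=M(z+i\tau)\,E[\exp(z\xi+i\tau\eta')].$$

Suppose that $M(z_0)=0$ with $\operatorname{Re}z_0\ge0$. Taking $z=z_0-i\tau$ with $\tau$ small shows that $F$ vanishes on a vertical segment. By the identity theorem, preceded by Schwarz reflection if the segment lies on the imaginary axis, $F$ vanishes identically. This contradicts $F(0)=1$. So $M$ has no zeros in the closed right half-plane.

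Next, for $s>0$, reweight the probability measure by $\exp(sX)/F(s)$. Since $Y$ is independent of $X$, its distribution is unchanged. Since the weight is a function of $e$ times a function of $\xi$, the variable $e$ remains independent of $\eta'$. The variance of $e$ under the new measure is $(\log M)''(s)$, and therefore

$$(\log M)''(s)\le\operatorname{var}(Y).$$

The same two arguments apply on the left. Hence $M$ is entire and has no zeros, and on the real line $(\log M)''\le B:=\max\{\operatorname{var}X,\operatorname{var}Y\}$. Since $e$ has mean zero,

$$|M(z)|\le M(\operatorname{Re}z)\le \exp(B|z|^2/2).$$

By Hadamard's theorem, a zero-free entire function of order at most two is the exponential of a polynomial of degree at most two. Thus $e$ is Gaussian. □

*Proof of Theorem 2(b).* Changing the signs of $x$ and $y$ if necessary, suppose that the common side is the right. Put $\delta=\alpha-a$. Realize $x=X'+E_1$ and $r/\delta=Y'+E_2$ with four independent variables, where $E_1,E_2$ are exponential, possibly with different rates. By lack of memory, $E_0=\min(E_1,E_2)$ is exponential and independent of $(E_1-E_0,E_2-E_0)$. Let $e_x$ be $E_0$ minus its mean. Then $e_x$ is independent of the pair $u_1=x-e_x$, $u_2=r-\delta e_x$, and

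$$x=u_1+e_x,\qquad y=\alpha x+(u_2-\delta u_1).$$

This is a model of the form (1). □

*Proof of Corollary 1.* For $\alpha=a$ take $e_x=x$. For $\alpha\ne a$, by Theorem 2 it suffices to show that a density $p$ of either type with a non-light right tail has an exponential component on the right.

There is an $L>0$ such that $p(v)e^{Lv}$ is nondecreasing. This is immediate if $\log p$ is Lipschitz. If $\log p$ is concave, it holds unless the support is bounded above or the slope of $\log p$ tends to $-\infty$, and in both of those cases the tail is light. By integrability, $p(v)e^{Lv}\to0$ as $v\to-\infty$. Hence $p(v)e^{Lv}=\kappa((-\infty,v])$ almost everywhere for some positive measure $\kappa$, and

$$p(v)=\int_{w\le v}Le^{-L(v-w)}\;\frac{e^{-Lw}}{L}\,\kappa(dw).$$

So $p$ is the convolution of an exponential density with a positive measure, which necessarily has mass one. □
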